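# Sharp, unified characterization of Johnson-Lindenstrauss with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the worst-case moments of the Johnson-Lindenstrauss (JL) distortion of every random matrix with i.i.d. centered columns. The answer is a sum of three quantities, each involving at most two columns: the fluctuation of the norm of a column, the inner product of two columns, and the one-dimensional marginals of a column. The column law is arbitrary, so the known sufficient conditions for dense and for sparse constructions are replaced by one necessary and sufficient condition. The same bound holds when each coordinate of the projected vector is chosen after seeing the earlier columns. The main tool is a tail bound for Gaussian polynomials, which halves the exponent of hypercontractivity at the price of a deterministic shift. We also prove a dimension-free Hanson-Wright inequality for independent random vectors under hypotheses that are necessary. As an application, we obtain incremental covariance factorization on adaptive data for general perturbation laws, including sparse ones.

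**Keywords:** Dimensionality reduction, Johnson-Lindenstrauss, Hanson-Wright, Hypercontractivity, Sequential random projection, Uncertainty estimation

## 1 Introduction

Streaming algorithms, feature hashing and incremental uncertainty estimation all receive a vector $x\in\mathbb R^n$ one coordinate at a time. They draw an independent random vector $z_t\in\mathbb R^m$ for each coordinate and store only $\Pi x=\sum_t x_tz_t$, where $\Pi=(z_1,\dots,z_n)$. The requirement is that, for every unit vector $x$,

$$\mathbb P\big(\,\big||\Pi x|^2-1\big|>\varepsilon\big)\le\delta. \tag{1}$$

The JL lemma (Johnson and Lindenstrauss, 1984) says that some distribution achieves (1) with $m=O(\varepsilon^{-2}\log(1/\delta))$. This dimension is optimal (Kane et al., 2011; Jayram and Woodruff, 2013). A standard way to prove and to use (1) is the *JL moment property*: the $L_p$ norm of $|\Pi x|^2-1$ is $O(\varepsilon)$ for $p\asymp\log(1/\delta)$.

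Two lines of work give sufficient conditions on the columns. The first assumes sub-Gaussian tails. Matoušek (2008) treated independent entries. Li (2024a) removed independence within a column by a high-dimensional Hanson-Wright inequality, and so covered spherical columns. For unit-norm $K$-sub-Gaussian columns, Plan and Vershynin (2025) proved a deviation inequality on arbitrary sets, which gives distortion $K\sqrt p+K^2p$ for one vector. Diao et al. (2026) allowed $\alpha$-subexponential tails, and Li (2024b) allowed adaptively chosen coordinates.

The second line concerns columns with $s$ nonzero entries. There $s\asymp\varepsilon m$ suffices at the optimal dimension (Kane and Nelson, 2014; Cohen et al., 2018; Houen and Thorup, 2023). The sub-Gaussian bounds miss this: sparse columns have $K^2\gtrsim 1/(s\log(2m/s))$, so those bounds demand $s\asymp m$. The sparse analyses, including the one of Li (2024a), use the specific structure of random signs on a random support. Neither line says what a general column law must satisfy.

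> **Challenge:** Characterize the column distributions that have the JL moment property.

| | Sub-Gaussian columns | Sparse JL at $s\asymp\varepsilon m$ | Arbitrary law | Converse for every law | Adaptive $x$ |
|---|:-:|:-:|:-:|:-:|:-:|
| Kane and Nelson (2014); Houen and Thorup (2023) | | ✓ | | | |
| Li (2024a) | ✓ | ✓ | | | |
| Li (2024b) | ✓ | | | | ✓ |
| Plan and Vershynin (2025) | ✓ | | | | |
| **This work** | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 1: Scope of JL analyses for independent columns.*

We resolve this challenge for i.i.d. centered columns. The contributions are as follows.

- *Characterization of JL.* Theorem 3 gives the worst-case distortion of any column law, at every even moment, up to a universal constant. Roughly, $\Pi$ has distortion $\varepsilon$ on all vectors if and only if it does so on $2$-sparse vectors and its columns are $\sqrt{\varepsilon/p}$-sub-Gaussian up to moment $p$. The closest precursor is Lemma 7 of Houen and Thorup (2023). It is an upper bound for hashing matrices, with one term for independent collisions and one for the heaviest coordinate.
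- *Technical innovations.* Theorem 9 is a tail bound for Gaussian polynomials with constants only exponential in the degree. Theorem 5 bounds a quadratic form in independent vectors as if its matrix could be diagonalized. It replaces the variance factor $mK^4$ of Li (2024a) by the variance proxy of a single inner product.
- *Applications.* Proposition 11 guarantees the covariance factorization used by hypermodels and epistemic neural networks, on adaptive data and for any perturbation law.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm. A prime on a random object denotes an independent copy. A vector $X$ is $K$-sub-Gaussian if $\mathbb Ee^{\langle v,X\rangle}\le e^{K^2|v|^2/2}$ for all $v$; this forces $\mathbb EX=0$. The letter $C$ denotes universal constants, and $\lesssim,\asymp$ hide such constants.

The standard Gaussian measure is $\gamma$, and $g\sim\gamma$. For $f\in L_2(\gamma)$, let $f_j$ be its Hermite component of degree $j$, and put
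$$T_\eta f(y)=\mathbb Ef\big(\eta y+\sqrt{1-\eta^2}\,g\big)=\sum_j\eta^jf_j(y).$$
Hypercontractivity (Nelson, 1973) states that $\|T_\eta f\|_q\le\|f\|_r$ when $1<r\le q$ and $\eta^2\le(r-1)/(q-1)$. In particular, $\|f_j\|_q\le(q-1)^{j/2}\|f_j\|_2$ for $q\ge2$. This holds also for complex-valued $f$, because $|T_\eta f|\le T_\eta|f|$.

## 2 Sharp and unified analysis of Johnson-Lindenstrauss

In the JL statements, the columns $z_1,z_2,\dots$ are independent copies of a mean-zero random vector $X\in\mathbb R^m$.

**Definition 1 (Column profile).** For an integer $p\ge2$, let

$$\nu_p=\big\||X|^2-1\big\|_p,\qquad \mu_p=\|\langle X,X'\rangle\|_p,\qquad \kappa_p=\max_{k=2,\dots,p}\ \sup_{|v|=1}\frac{\|\langle X,v\rangle\|_k}{\sqrt k},$$

and let

$$\mathcal E_p=\nu_p+\mu_p+p\,\kappa_p^2 .$$

**Definition 2 (Adaptive weights).** Let $(\mathcal F_t)$ be a filtration such that $z_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Real random variables $x_1,\dots,x_n$ are *adaptive weights* if each $x_t$ is $\mathcal F_{t-1}$-measurable and $\sum_tx_t^2\le1$ almost surely.

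Deterministic unit vectors are a special case. We write $F_\ell=\ell^{-1/2}(z_1+\dots+z_\ell)$ for the image of a flat vector.

> **Theorem 3 (Characterization of JL).** Let $p\ge2$ be even, and let $X$ have mean zero and $\mathbb E|X|^{2p}<\infty$. For every $n$ and all adaptive weights,
> $$\Big\|\,\Big|\sum_{t=1}^nx_tz_t\Big|^2-\sum_{t=1}^nx_t^2\,\Big\|_p\le C\,\mathcal E_p .$$
> Conversely, $\max_{\ell\le p}\big\||F_\ell|^2-1\big\|_p\ge\mathcal E_p/11$. In particular, for every $n\ge p$,
> $$\sup_{x\in\mathbb S^{n-1}}\big\||\Pi x|^2-1\big\|_p\ \asymp\ \big\||X|^2-1\big\|_p+\|\langle X,X'\rangle\|_p+p\,\kappa_p^2 .$$

The proof is in Section 4.

**Remark 4.** The constants do not depend on $p$, $m$, $n$ or the law of $X$. So for every column law, a flat vector with at most $p$ nonzero entries is the worst input up to a constant factor, even among adaptive inputs. The general inequalities for U-statistics of Giné et al. (2000) apply to a fixed $x$, but their exponential form has terms of order $p^{3/2}$ and $p^2$ that are absent here.

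We also treat general quadratic forms, in vectors that need not be identically distributed.

> **Theorem 5 (Dimension-free Hanson-Wright inequality).** Let $X_1,\dots,X_n$ be independent $K$-sub-Gaussian vectors in $\mathbb R^m$, and let $\Lambda(t)=\max_i\log\mathbb Ee^{t\langle X_i,X_i'\rangle}$. Let $A$ be an $n\times n$ matrix with singular values $s_1\ge\dots\ge s_n$, and let $Q_A=\sum_{i\ne j}a_{ij}\langle X_i,X_j\rangle$. Then
> $$\log\mathbb Ee^{\lambda Q_A}\le\frac14\sum_{j=1}^n\Lambda(52|\lambda|s_j)\qquad\text{for }|\lambda|\le\frac1{384K^2\|A\|_{\rm op}} .$$
> In particular, suppose that
> $$\Lambda(t)\le L^2t^2\qquad\text{for }0\le t\le 1/(2K^2). \tag{2}$$
> Then for all $u\ge0$,
> $$\mathbb P(|Q_A|\ge u)\le2\exp\Big(-\min\Big\{\frac{u^2}{2704\,L^2\|A\|_F^2},\ \frac{u}{768\,K^2\|A\|_{\rm op}}\Big\}\Big).$$

The proof is in Appendix B, where we also show that both hypotheses are necessary in the i.i.d. case.

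**Remark 6.** Condition (2) always holds with $L^2=mK^4$, because
$$\mathbb Ee^{t\langle X,X'\rangle}\le\mathbb Ee^{t^2K^2|X|^2/2}\le(1-t^2K^4)^{-m/2}.$$
This choice gives the inequality of Li (2024a), with larger constants. Chen and Yang (2021) gave a Hilbert-space version in terms of a dominating Gaussian covariance. For sparse columns, $mK^4$ is $m/s^2$ up to logarithms, whereas Section 3 shows that (2) holds with $L^2=1/m$.

### 2.1 Constructions of optimal dimension

Dimension $m\asymp\varepsilon^{-2}p$ corresponds to distortion $\sqrt{p/m}$. Let $\Delta_p$ be the supremum of $\||\Pi x|^2-1\|_p$ over all $n$ and all unit vectors $x$.

> **Proposition 7.** Suppose that $|X|=1$.
>
> (a) For a given even $p$, we have $\Delta_p\lesssim\sqrt{p/m}$ if and only if $\mu_p\lesssim\sqrt{p/m}$ and $\kappa_p^2\lesssim1/\sqrt{pm}$.
>
> (b) We have $\Delta_p\lesssim\sqrt{p/m}$ for all even $p\le2m$ if and only if $X$ is $O(1/\sqrt m)$-sub-Gaussian.

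*Proof.* Part (a) is Theorem 3 with $\nu_p=0$. For (b), the case $p=2m$ gives $\|\langle X,v\rangle\|_k\lesssim\sqrt{k/m}$ for unit $v$ and $k\le2m$. For larger $k$ the same bound holds because $|\langle X,v\rangle|\le1$. Conversely, sub-Gaussianity gives $\kappa_p\lesssim m^{-1/2}$, and conditioning on $X'$ gives $\mu_p\le\sqrt p\,\kappa_p$. ∎

Among unit-norm laws, the sub-Gaussian class of Li (2024a) is thus exactly the class that is optimal at all confidence levels at once. At a single level, part (a) allows a much larger class.

### 2.2 Tail bounds

By Markov's inequality, $\mathcal E_p\le\varepsilon/(eC)$ implies (1) with $\delta=e^{-p}$.

For whole tail profiles there is an equivalence. Let $\varphi$ be positive and nondecreasing, with $\varphi(2t)\le B\varphi(t)$. The following statements are equivalent, with $C_1$ and $C_2$ comparable up to factors depending only on $B$:

1. $\mathbb P(||\Pi x|^2-1|>C_1\varphi(t))\le e^{-t}$ for all $t\ge2$, all $n$ and all unit $x$.
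2. $\mathcal E_p\le C_2\varphi(p)$ for all even $p$.

Given Theorem 3, one direction is Markov's inequality and the other is integration of the tail.

At a single pair $(\varepsilon,\delta)$, our converse loses a logarithm. Suppose that $|X|=1$, $n\ge p$, and (1) holds with $\delta\le(\varepsilon/p)^p$. Since $||F_\ell|^2-1|\le p$ for $\ell\le p$, Theorem 3 gives $\mathcal E_p\le11(\varepsilon+p\delta^{1/p})\le22\varepsilon$. We do not claim a characterization of (1) at one isolated value of $\delta$.

## 3 Typical column distributions

Computing $\mathcal E_p$ needs only scalar probability. The moments $\mathbb E\langle X,X'\rangle^k=|\mathbb EX^{\otimes k}|^2$ are nonnegative, so $\Lambda(-t)\le\Lambda(t)$ for $t\ge0$. Hence a $K$-sub-Gaussian law that satisfies (2) has

$$\mathcal E_p\lesssim\nu_p+L\sqrt p+K^2p. \tag{3}$$

**Example 1 (Spherical, binary-coin and Gaussian columns).** Here $K^2=1/m$, and $L^2=1/m$ by Remark 6. We have $\nu_p=0$ in the first two cases and $\nu_p\lesssim\sqrt{p/m}+p/m$ in the third. So $\mathcal E_p\lesssim\sqrt{p/m}+p/m$.

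**Example 2 (Sparse JL).** Let $X$ have independent entries $\pm s^{-1/2}$ on a uniformly random set of $s$ coordinates. Conditioning on the support gives $K^2=1/s$. The overlap $H$ of two supports is hypergeometric, and is dominated in convex order by a binomial (Hoeffding, 1963). For $0\le t\le s$,

$$\mathbb Ee^{t\langle X,X'\rangle}=\mathbb E\cosh(t/s)^H\le\exp\Big(\frac{s^2}m\big(\cosh(t/s)-1\big)\Big)\le e^{t^2/m}.$$

By (3), $\mathcal E_p\lesssim\sqrt{p/m}+p/s$. This is the bound of Kane and Nelson (2014), now valid for adaptive weights.

**Example 3 (Stacked frames).** Let $\xi$ be *any* mean-zero unit vector in $\mathbb R^q$ with $\mathbb E\xi\xi^\top=I/q$. Let $X=s^{-1/2}(\xi_1,\dots,\xi_s)$ consist of independent copies, so that $m=qs$.

Hoeffding's lemma gives $K^2=1/s$. The variable $\langle\xi,\xi'\rangle$ is centered, is bounded by $1$, and has variance $1/q$. So $\Lambda(t)\le s(t/s)^2/q=t^2/m$ for $0\le t\le s$, and again $\mathcal E_p\lesssim\sqrt{p/m}+p/s$. Thus every such frame in dimension $q\asymp1/\varepsilon$, stacked $s\asymp p/\varepsilon$ times, is a JL construction of optimal dimension.

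**Example 4 (Sign-consistent columns).** Split the coordinates into $s$ equal blocks and choose one coordinate uniformly in each. Let $\chi$ be the indicator vector of the chosen set, and let $X=\sigma\chi/\sqrt s$ with a single random sign $\sigma$.

For a unit vector $v$, the variable $\langle\chi,v\rangle$ has mean at most $s/\sqrt m$ in absolute value, and its centered part is $1$-sub-Gaussian. Taking $v$ constant shows $\kappa_p^2\ge s/(2m)$. Also, $s|\langle X,X'\rangle|$ is binomial with mean $s^2/m$. Therefore

$$\mu_p\lesssim\frac sm+\frac ps,\qquad \frac{ps}{2m}\le p\kappa_p^2\lesssim\frac{ps}m+\frac ps .$$

This recovers the parameters $m\asymp\varepsilon^{-2}p^2$ and $s\asymp\varepsilon^{-1}p$ of Allen-Zhu et al. (2014) and Jagadeesan (2019), which had required separate analyses. It also shows that the term $p\kappa_p^2$ cannot be dropped from Theorem 3.

## 4 Proof of the characterization in Theorem 3

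Fix an even $p$. For $w\in\mathbb R^m$ and a random vector $W$ with $\mathbb E|W|^p<\infty$, write

$$N_k(w)=\|\langle X,w\rangle\|_k,\qquad [W]=\|\langle W,W'\rangle\|_p .$$

**Step 1: flat vectors and the lower bound.**

**Lemma 8.** Let $2\le k\le p$ and $\ell=\lfloor p/k\rfloor$. Then $\|N_k(W)\|_p\le2\sqrt{k/p}\,\sqrt{[W]\,[F_\ell]}$.

*Proof.* Fix $w$ and let $\xi_i=\langle z_i,w\rangle$. Replacing $w$ by $-w$ if necessary, assume that $\|(\xi_1)_+\|_k\ge2^{-1/k}N_k(w)$. On the event that all $\xi_i$ are nonnegative, the AM-GM inequality gives $(\sum_{i\le\ell}\xi_i)^{\ell k}\ge\ell^{\ell k}\prod_i\xi_i^k$. Since $p/2\le\ell k\le p$, independence yields

$$\|\langle F_\ell,w\rangle\|_p\ge\sqrt\ell\,\|(\xi_1)_+\|_k\ge\tfrac12\sqrt{p/k}\,N_k(w).$$

This is a case of the lower bound of Latała (1997). For $W$ independent of $F_\ell$, Cauchy-Schwarz gives

$$\mathbb E\langle F_\ell,W\rangle^p=\langle\mathbb EF_\ell^{\otimes p},\mathbb EW^{\otimes p}\rangle\le[F_\ell]^{p/2}[W]^{p/2}.$$

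The two displays prove the lemma. ∎

Let $\Delta=\max_{\ell\le p}\||F_\ell|^2-1\|_p$. The case $\ell=1$ gives $\nu_p\le\Delta$. Splitting $2\ell$ columns into two halves gives

$$|F_{2\ell}|^2=\tfrac12|F_\ell|^2+\tfrac12|F_\ell'|^2+\langle F_\ell,F_\ell'\rangle .$$

So $[F_\ell]\le2\Delta$ for $\ell\le p/2$, and in particular $\mu_p\le2\Delta$. Lemma 8, with $W$ a fixed unit vector, gives $p\kappa_p^2\le8\Delta$. Hence $\mathcal E_p\le11\Delta$.

We turn to the upper bound. By padding with zero weights, assume that $n\ge p$. For adaptive weights, put

$$S_t=\sum_{i\le t}x_iz_i,\qquad M_t=\sum_{i\le t}x_i\langle z_i,S_{i-1}\rangle,\qquad S=S_n,\qquad M=M_n .$$

Let $\Theta=\sup\,[S]$ and $D=\sup\|M\|_p$, where the suprema run over all filtrations and all adaptive weights of length $n$. Both are finite, since $|S_t|\le\sum_i|z_i|$. Lemma 8 with $W=X$ gives

$$\mu_k=\|N_k(X)\|_k\le2\sqrt{k/p}\,\sqrt{\mu_p\Theta},\qquad2\le k\le p. \tag{4}$$

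**Step 2: reduction to Gaussian polynomials.** We use the following result, proved in Appendix A.

> **Theorem 9 (Hypercontractivity up to a shift).** Let $f$ be a real polynomial of degree at most $k$ on $\mathbb R^N$, where $k\ge1$, and write $f^v(y)=f(v+y)$. For every $r\ge k$, with probability at least $1-e^{-r}$,
> $$f(g)\le e^{k/2}\sup_{|v|^2\le8r}\Big(\sum_{j=0}^k\big(9\sqrt{r/k}\big)^j\,\|(f^v)_j\|_2^2\Big)^{1/2}.$$

Ordinary hypercontractivity gives such a bound with $v=0$ and weights $(Cr/k)^j$. The square root is what Theorem 3 needs. The chaos estimates of Latała (2006), reproved by Aden-Ali (2025), are two-sided with constants depending on the degree. We use all degrees up to $p$, and so need constants of the form $C^k$.

Let $\zeta=(g_1+\mathrm ig_2)/\sqrt2$, where $g_1,g_2$ are independent standard Gaussian vectors in $\mathbb R^m$, and extend $\langle\cdot,\cdot\rangle$ bilinearly. For $a\in\mathbb R^m$, the polynomial $\langle a,\zeta\rangle^j$ is homogeneous and harmonic in $(g_1,g_2)$. It is therefore a Hermite component of degree $j$. Moreover, for $a,b\in\mathbb R^m$,

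$$\mathbb E\,\langle a,\zeta\rangle^j\,\overline{\langle b,\zeta\rangle^j}=j!\,\langle a,b\rangle^j. \tag{5}$$

Define $P_k(\zeta)=\mathbb E_X\langle X,\zeta\rangle^k$. Note that $P_1=0$.

**Lemma 10.** For $2\le k\le p$, we have $\|P_k\|_{2p/k}^{2/k}\le Ck\big(p\kappa_k^2+\sqrt{p/k}\,\mu_k\big)$.

*Proof.* A shift $v=(v_1,v_2)$ with $|v|^2\le8r$ moves $\zeta$ by $w=(v_1+\mathrm iv_2)/\sqrt2$. The triangle inequality in $L_{k/2}$ gives $\|\langle X,w\rangle\|_k^2\le4kr\kappa_k^2$.

The component of degree $j$ of $P_k(w+\zeta)$ is $\binom kj\mathbb E_X\langle X,w\rangle^{k-j}\langle X,\zeta\rangle^j$. By (5) and Hölder's inequality, its squared $L_2$ norm is

$$\binom kj^2j!\ \mathbb E\Big[\langle X,w\rangle^{k-j}\,\overline{\langle X',w\rangle}^{\,k-j}\langle X,X'\rangle^j\Big]\le\binom kj(k\mu_k)^j(4kr\kappa_k^2)^{k-j}.$$

The weighted sum in Theorem 9 is therefore at most $(k\theta_r)^k$, where $\theta_r=4r\kappa_k^2+9\sqrt{r/k}\,\mu_k$.

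Apply Theorem 9 to $\pm\operatorname{Re}P_k$ and $\pm\operatorname{Im}P_k$. Since $2^{1/k}e\le4$, we get $\mathbb P(|P_k|^{2/k}>4k\theta_r)\le4e^{-r}$ for all $r\ge k$. Take $r=up$ with $u\ge1$, and note that $\theta_{up}\le u\theta_p$. Integrating in $u$ gives $\||P_k|^{2/k}\|_p\le Ck\theta_p$. ∎

Put $\beta=p\kappa_p^2+\sqrt{\mu_p\Theta}$. Lemma 10 and (4) give a universal constant $C_0$ such that

$$\|P_k\|_{2p/k}\le(C_0k\beta)^{k/2},\qquad2\le k\le p. \tag{6}$$

**Step 3: a change of time.** Let $q_t=\sum_{i\le t}x_i^2$, which is $\mathcal F_{t-1}$-measurable. For $0<\tau<1$, let $S^\tau$ and $M^\tau$ be the values of $S$ and $M$ for the weights $x_t\mathbf 1\{q_t\le\tau\}$. After division by $\sqrt\tau$, these are again adaptive weights. Hence

$$[S^\tau]\le\tau\Theta,\qquad\|M^\tau\|_p\le\tau D. \tag{7}$$

The random intervals $I_t=[q_{t-1},\,q_{t-1}+x_t^2/2)$ are disjoint. For $\tau\in I_t$ we have $S^\tau=S_{t-1}$, $M^\tau=M_{t-1}$ and $x_t^2\le2(1-\tau)$.

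For $k\ge2$, set $a_k(\tau)=2x_t^{k-2}$ on $I_t$, and $a_k(\tau)=0$ outside these intervals. Then, pathwise and for any function $\Psi$,

$$\sum_tx_t^k\,\Psi(S_{t-1},M_{t-1})=\int_0^1a_k(\tau)\,\Psi(S^\tau,M^\tau)\,d\tau. \tag{8}$$

The same identity holds with $|x_t|^k$ and $|a_k|$. We have the deterministic bound $|a_k(\tau)|\le\bar a_k(\tau):=2^{k/2}(1-\tau)^{k/2-1}$, and

$$\int_0^1\bar a_k(\tau)\,\tau^{(p-k)/2}\,d\tau\le(4k/p)^{k/2}. \tag{9}$$

Indeed, if $k\ge p/2$, the integral is at most $2^{k/2}$. Otherwise $\tau^{(p-k)/2}\le e^{-p(1-\tau)/4}$, so the integral is at most $2^{k/2}\Gamma(k/2)(4/p)^{k/2}$, and $\Gamma(k/2)\le(k/2)^{k/2}$.

**Step 4: bound on $\Theta$.** Let $R(\zeta)=\mathbb E_S\langle S,\zeta\rangle^p$. By (5), $\|R\|_2=\sqrt{p!}\,[S]^{p/2}$. Expand each increment $\langle S_t,\zeta\rangle^p-\langle S_{t-1},\zeta\rangle^p$ binomially, condition on $\mathcal F_{t-1}$, and apply (8). This gives

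$$R=\sum_{k=2}^p\binom pkP_k\int_0^1W_{k,\tau}\,d\tau,\qquad W_{k,\tau}(\zeta)=\mathbb E\big[a_k(\tau)\langle S^\tau,\zeta\rangle^{p-k}\big],$$

where the expectation is taken with $\zeta$ fixed. The polynomial $W_{k,\tau}$ is a Hermite component of degree $p-k$. By (5) and (7),

$$\|W_{k,\tau}\|_2\le\sqrt{(p-k)!}\ \bar a_k(\tau)\,(\tau\Theta)^{(p-k)/2}.$$

For $k<p$, hypercontractivity gives

$$\|W_{k,\tau}\|_{2p/(p-k)}\le\Big(1+\frac{2k}{p-k}\Big)^{(p-k)/2}\|W_{k,\tau}\|_2\le e^k\|W_{k,\tau}\|_2 .$$

For $k=p$ the polynomial is constant. In both cases Hölder's inequality gives $\|P_kW_{k,\tau}\|_2\le e^k\|P_k\|_{2p/k}\|W_{k,\tau}\|_2$.

Now use (6), (9) and $\binom pk\sqrt{(p-k)!/p!}\le p^{k/2}(e/k)^k$. Taking the supremum over the weights,

$$\Theta^{p/2}\le\sum_{k=2}^p\big(4e^4C_0\beta\big)^{k/2}\,\Theta^{(p-k)/2}.$$

If $\Theta>16e^4C_0\beta$, this would give $1\le\sum_{k\ge2}2^{-k}$, which is false. So $\Theta\le C\big(p\kappa_p^2+\sqrt{\mu_p\Theta}\big)$. Since $\Theta$ is finite,

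$$\Theta\le C(\mu_p+p\kappa_p^2). \tag{10}$$

**Step 5: Conclusion.** Expand $M_t^p-M_{t-1}^p$ in the same way. The linear term has conditional mean zero, so (8) gives

$$\mathbb EM^p\le\sum_{k=2}^p\binom pk\int_0^1\bar a_k(\tau)\,\mathbb E\big[|M^\tau|^{p-k}N_k(S^\tau)^k\big]\,d\tau .$$

By Lemma 8, $\|N_k(S^\tau)\|_p\le2\sqrt{k/p}\,\Theta$. Apply Hölder's inequality, (7), (9) and $\binom pk\le(ep/k)^k$. We obtain

$$D^p\le\sum_{k=2}^p(4e\Theta)^kD^{p-k},$$

and hence $D\le8e\Theta$. Finally,

$$|S|^2-\sum_tx_t^2=2M+\sum_tx_t^2(|z_t|^2-1).$$

By Jensen's inequality, the $p$-th power of the last sum is at most $\sum_tx_t^2(|z_t|^2-1)^p$. This has expectation at most $\nu_p^p$, because $z_t$ is independent of $x_t$. The left side therefore has $L_p$ norm at most $16e\Theta+\nu_p$, and (10) completes the proof. ∎

## 5 Application in Uncertainty Estimation

Hypermodels (Dwaracherla et al., 2020) and epistemic neural networks (Osband et al., 2023) maintain a random factor of the posterior covariance. Consider the linear model with identity prior covariance and unit noise variance. Encode the prior by $\phi_i=e_i\in\mathbb R^d$ for $i\le d$. Let $\phi_{d+1},\dots,\phi_{d+T}$ be the observed features, with $|\phi_i|\le1$ and $T\ge1$. Put

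$$V_t=\sum_{i\le d+t}\phi_i\phi_i^\top,\qquad R_t=\sum_{i\le d+t}\phi_iz_i^\top,\qquad\Sigma_t=V_t^{-1},\qquad\mathbf A_t=\Sigma_tR_t .$$

The goal is $\mathbf A_t\mathbf A_t^\top\approx\Sigma_t$.

Li (2024a) proved this for spherical perturbations and fixed data. In sequential decision-making, however, $\phi_i$ depends on the earlier perturbations. Li (2024b) and Li et al. (2025) handled this dependence for unit-norm sub-Gaussian perturbations. We assume only that each $\phi_i$ is $\mathcal F_{i-1}$-measurable, and we allow any mean-zero law.

> **Proposition 11.** Let $p\ge(d+4)\log(17\sqrt{T+1})+\log(1/\delta)$ be even. With probability at least $1-\delta$,
> $$(1-C\mathcal E_p)\,\Sigma_t\preceq\mathbf A_t\mathbf A_t^\top\preceq(1+C\mathcal E_p)\,\Sigma_t\qquad\text{for all }0\le t\le T.$$

*Proof.* Let $\mathcal N$ be a $(8\sqrt{T+1})^{-1}$-net of $\mathbb S^{d-1}$ with at most $(17\sqrt{T+1})^d$ points. Take $v\in\mathcal N$, $0\le t\le T$, and $b=2^j$ with $0\le j\le\lceil\log_2(T+1)\rceil$. Then

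$$x_i=b^{-1/2}\langle v,\phi_i\rangle\ \mathbf 1\Big\{i\le d+t,\ \sum_{l\le i}\langle v,\phi_l\rangle^2\le b\Big\}$$

are adaptive weights. There are at most $|\mathcal N|(T+1)^2\le\delta e^p$ triples $(v,t,b)$. By Theorem 3 and Markov's inequality, with probability at least $1-\delta$, all of them satisfy $\big||\sum_ix_iz_i|^2-\sum_ix_i^2\big|\le C\mathcal E_p$.

Since $I\preceq V_t\preceq(T+1)I$, for each $v$ and $t$ some $b$ satisfies $b/2<v^\top V_tv\le b$. For that $b$ no weight with $i\le d+t$ is truncated, so

$$|v^\top(R_tR_t^\top-V_t)v|\le2C\mathcal E_p\,v^\top V_tv .$$

The map $v\mapsto V_t^{1/2}v/|V_t^{1/2}v|$ is a $2\sqrt{T+1}$-Lipschitz bijection of the sphere. It sends $\mathcal N$ to a $1/4$-net, and therefore

$$\big\|V_t^{-1/2}R_tR_t^\top V_t^{-1/2}-I\big\|_{\rm op}\le4C\mathcal E_p .$$

Conjugating by $\Sigma_t^{1/2}$ gives the claim. ∎

For the sparse law of Example 2, accuracy $\varepsilon$ is reached with $m\asymp\varepsilon^{-2}p$ and $s\asymp\varepsilon^{-1}p$. This is the same order of index dimension that the proposition gives for spherical perturbations. Each observation then changes only an $O(\varepsilon)$ fraction of the columns of $R_t$.

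## 6 Conclusion

For i.i.d. centered columns, the JL moment property is decided by the law of one column and of one inner product. Dense, sparse and sign-consistent constructions are instances of one formula, and adaptivity costs only a universal constant. A similar reduction to a single inner product holds for the Hanson-Wright inequality. Two questions remain: an exact criterion for (1) at one isolated failure probability, and a two-sided formula for each individual vector $x$.

## Appendix A. Proof of hypercontractivity up to a shift in Theorem 9

For a probability density $\rho$ with respect to $\gamma$, hypercontractivity gives $\sum_js^j\|\rho_j\|_2^2\le(\mathbb E\rho^2)^{2s}$. We first show that the exponent becomes quadratic in $s$ when the measure is sub-Gaussian. The proof uses hypercontractivity as a data-processing inequality, an idea that goes back to Ahlswede and Gács (1976).

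**Lemma 12 (Quadratic decay).** Let $\rho\in L_2(\gamma)$ be a probability density such that $Y\sim\rho\gamma$ is $\sqrt2$-sub-Gaussian. Then

$$\sum_{j\ge0}s^j\|\rho_j\|_2^2\le(\mathbb E\rho^2)^{36s^2}\qquad\text{for }0\le s\le1/9 .$$

*Proof.* We use the following fact twice. If $\xi$ is $B$-sub-Gaussian and $w\ge0$ satisfies $\mathbb Ew=1$, then

$$\exp\Big(\frac{|\mathbb E\,w\xi|^2}{2B^2}\Big)\le\mathbb Ew^2. \tag{11}$$

To see this, optimize over $a$ in the entropy inequality $\langle a,\mathbb Ew\xi\rangle\le\mathbb Ew\log w+B^2|a|^2/2$, and use $\mathbb Ew\log w\le\log\mathbb Ew^2$.

Below, expectations are Gaussian unless stated otherwise. Put $R=\log\mathbb E\rho^2\ge0$.

**Step 1: smoothing.** Let $\eta=\sqrt{1/3}$ and $\bar\eta=\sqrt{2/3}$. The function $h=T_\eta\rho$ is smooth and positive. Put $b=\nabla\log h$. Differentiating the Gaussian kernel gives

$$b(y)=\frac1{\sqrt2}\,\frac{\mathbb E_g[\,g\,\rho(\eta y+\bar\eta g)\,]}{h(y)} .$$

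By (11) with $B=1$, we have $e^{|b|^2}\le T_\eta(\rho^2)/h^2$. Hence

$$\mathbb E\,h^2e^{|b|^2}\le e^R. \tag{12}$$

Now give the pair $(y,g)$ the density $\rho(\eta y+\bar\eta g)$ with respect to $\gamma\otimes\gamma$. Then $y\sim h\gamma$ and $b(y)=\mathbb E[g\mid y]/\sqrt2$. By rotation, $g=\bar\eta Y+\eta Y^\perp$, where $Y\sim\rho\gamma$ and $Y^\perp\sim\gamma$ are independent. So $g$ is $\sqrt{5/3}$-sub-Gaussian under this law. By Jensen's inequality, $b$ is $1$-sub-Gaussian under $h\gamma$.

**Step 2: data processing.** Fix $0<t\le1/3$, and write $T=T_{\sqrt t}$ and $b_t=T(\nabla h)/Th$. For $\xi\in\mathbb R^N$, define

$$h_\xi(y)=h(y)\,e^{\langle b(y),\xi\rangle-|b(y)|^2/2},\qquad Z(\xi)=\|h_\xi\|_1 .$$

The measure $Z\gamma$ is the law of $b(y)+g$, with $y\sim h\gamma$ and $g$ an independent standard Gaussian vector. It is therefore $\sqrt2$-sub-Gaussian.

We have $\mathbb E_\xi h_\xi=h$ and $\mathbb E_\xi[\xi h_\xi]=\nabla h$. So, for fixed $y$, the function
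$$w(\xi)=\frac{Th_\xi(y)}{Th(y)\,Z(\xi)}$$
is a probability density with respect to $Z\gamma$, and the corresponding mean of $\xi$ is $b_t(y)$. Apply (11) under $Z\gamma$, multiply by $Th(y)^2$, and integrate in $y$:

$$\mathbb E\,(Th)^2e^{|b_t|^2/4}\le\mathbb E_\xi\frac{\|Th_\xi\|_2^2}{Z(\xi)} .$$

Let $\vartheta=2t/(1+t)\le1/2$. Hypercontractivity and interpolation give

$$\|Th_\xi\|_2\le\|h_\xi\|_{1+t}\le Z(\xi)^{1-\vartheta}\|h_\xi\|_2^\vartheta .$$

We have $\mathbb E_\xi Z=1$ and $\mathbb E_\xi\|h_\xi\|_2^2=\mathbb Eh^2e^{|b|^2}$. Hölder's inequality with weights $1-2\vartheta,\vartheta,\vartheta$, together with (12), yields

$$\mathbb E\,(Th)^2e^{|b_t|^2/4}\le\mathbb E_\xi\big[Z^{1-2\vartheta}\|h_\xi\|_2^{2\vartheta}\big]\le e^{\vartheta R}\le e^{2tR}. \tag{13}$$

**Step 3: integration.** Let

$$\Phi(t)=\|T_{\sqrt t}h\|_2^2=\sum_j(t/3)^j\|\rho_j\|_2^2 .$$

Then $\Phi(0)=1$ and $\Phi\ge1$. The Hermite expansion gives

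$$\frac{d\Phi}{dt}=\|T_{\sqrt t}\nabla h\|_2^2=\mathbb E\,(Th)^2|b_t|^2 .$$

Apply Jensen's inequality to (13) under the probability density $(Th)^2/\Phi(t)$. This gives $\frac d{dt}\log\Phi\le8tR$. So $\log\Phi(t)\le4t^2R$ for $t\le1/3$. Put $t=3s$. ∎

Next we show that every set of moderate measure carries a shifted sub-Gaussian measure. This is a density-increment argument. Shifts play the role that restrictions play for global functions (Keevash et al., 2024).

**Lemma 13 (Choice of the shift).** Suppose that $\gamma(E)\ge e^{-r}$. Then there are a vector $v$ with $|v|^2\le8r$ and a $\sqrt2$-sub-Gaussian vector $Y\sim\rho\gamma$ such that $v+Y\in E$ almost surely and $\mathbb E\rho^2\le e^{2r}$.

*Proof.* Let $G(u)=\mathbb P(g+u\in E)$. The continuous function $G(u)e^{-|u|^2/2}$ vanishes at infinity, so it has a maximizer $u$. The maximum is at least $G(0)\ge e^{-r}$, and hence $|u|^2\le2r$.

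Let $Y$ have the law of $g-u$ conditioned on $g+u\in E$, and let $v=2u$. Then $v+Y\in E$. By maximality, for every $a$,

$$\mathbb Ee^{\langle a,Y\rangle}=e^{|a|^2/2-\langle a,u\rangle}\,\frac{G(u+a)}{G(u)}\le e^{|a|^2}.$$

The density of $Y$ is $\rho(y)=\mathbf 1_E(y+2u)\,e^{-\langle u,y\rangle-|u|^2/2}/G(u)$. Therefore $\mathbb E\rho^2\le e^{|u|^2}/G(u)^2\le e^{2r}$. ∎

*Proof of Theorem 9.* Let $\tau$ be the claimed bound, and suppose that $E=\{f>\tau\}$ has measure at least $e^{-r}$. Take $v$, $Y$ and $\rho$ from Lemma 13, and let $s=\frac19\sqrt{k/r}$. By Cauchy-Schwarz and Lemma 12,

$$\tau<\mathbb Ef(v+Y)=\sum_{j\le k}\mathbb E\big[(f^v)_j\,\rho_j\big]\le\Big(\sum_{j\le k}s^{-j}\|(f^v)_j\|_2^2\Big)^{1/2}e^{36s^2r}.$$

Since $36s^2r=4k/9\le k/2$, the right side is at most $\tau$. This is a contradiction. ∎

## Appendix B. Proof of dimension-free Hanson-Wright in Theorem 5

We observe each $X_i$ through a Gaussian channel, as in stochastic localization (Eldan, 2013). We then add the resulting drifts, as Lehec (2013) did to prove the Shannon-Stam inequality.

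We use the standard decoupling inequality (Vershynin, 2018, Section 6.1). For independent centered vectors $U_i$ in a Hilbert space and real numbers $c_{ij}$,

$$\mathbb E\exp\Big(\sum_{i\ne j}c_{ij}\langle U_i,U_j\rangle\Big)\le\mathbb E\exp\Big(4\sum_{i,j}c_{ij}\langle U_i,U_j'\rangle\Big). \tag{14}$$

**Step 1: decoupling.** Take a singular value decomposition $4\lambda A=\sum_{j=1}^nt_ju_jv_j^\top$, so that $t_j=4|\lambda|s_j\le1/(96K^2)$. Define

$$Z=\Big(\sqrt{t_j}\sum_iu_{ji}X_i\Big)_{j:\,t_j>0},$$

and define $\tilde Z$ in the same way from the vectors $v_j$. Let $\ell_Z(y)=\mathbb E_Ze^{\langle Z,y\rangle-|Z|^2/2}$, which is the density of $Z+g$ with respect to $\gamma$. By (14),

$$\mathbb Ee^{\lambda Q_A}\le\mathbb Ee^{\langle Z,\tilde Z'\rangle}=\mathbb E_g[\ell_Z\ell_{\tilde Z}]\le\|\ell_Z\|_2\|\ell_{\tilde Z}\|_2 .$$

It suffices to prove that $\log\|\ell_Z\|_2^2\le\frac14\sum_j\Lambda(13t_j)$, since the same proof applies to $\tilde Z$.

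**Step 2: reduction to posterior means.** Let $Y_i(t)=tX_i+W_i(t)$, where the $W_i$ are standard Brownian motions, independent of each other and of the $X_i$. Let

$$b_i(t)=\mathbb E[X_i\mid Y_i(s),\,s\le t].$$

The $b_i$ are independent martingales, and each $b_i(t)$ is $K$-sub-Gaussian by Jensen's inequality. By the innovations theorem (Fujisaki et al., 1972), the processes $B_i(t)=Y_i(t)-\int_0^tb_i(s)\,ds$ are independent Brownian motions in the filtration generated by $Y$. So are their rotations $\tilde B_j=\sum_iu_{ji}B_i$. Put

$$\beta_j(t)=\mathbf 1\{t\le t_j\}\sum_iu_{ji}b_i(t),\qquad N=\sum_j\int\langle\beta_j,d\tilde B_j\rangle,\qquad V=\sum_j\int|\beta_j|^2dt .$$

We have $V\le\sum_i\int_0^{t_1}|b_i|^2dt$. By Jensen's inequality, $\mathbb Ee^{3V}\le\prod_i\mathbb Ee^{3t_1|X_i|^2}<\infty$. In particular, Novikov's condition holds.

Consider the vector

$$G=\Big(t_j^{-1/2}\sum_iu_{ji}Y_i(t_j)\Big)_{j:\,t_j>0}=\Big(t_j^{-1/2}\Big(\tilde B_j(t_j)+\int_0^{t_j}\beta_j\,dt\Big)\Big)_{j:\,t_j>0}.$$

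It has the law of $Z+g$. By Girsanov's theorem, it is standard Gaussian under the measure with density $e^{-N-V/2}$. Hence $1/\ell_Z(G)=\mathbb E[e^{-N-V/2}\mid G]$. Jensen's inequality and Cauchy-Schwarz give

$$\|\ell_Z\|_2^2=\mathbb E\,\ell_Z(G)\le\mathbb Ee^{N+V/2}\le\big(\mathbb Ee^{2N-2V}\big)^{1/2}\big(\mathbb Ee^{3V}\big)^{1/2}\le\big(\mathbb Ee^{3V}\big)^{1/2}. \tag{15}$$

**Step 3: diagonalization.** This step adapts the self-bounding argument of Plan and Vershynin (2025, Lemma 4.5). In the Hilbert space $L_2([0,t_1];\mathbb R^m)^n$, consider the independent centered vectors

$$U_i=\big(u_{ji}\,b_i(t)\,\mathbf 1\{t\le t_j\}\big)_{j,t}.$$

Their sum $U$ satisfies $|U|^2=V$.

For $f$ in this space, put $f^i(t)=\sum_ju_{ji}f_j(t)\mathbf 1\{t\le t_j\}$. Then $\langle U_i,f\rangle=\int\langle b_i,f^i\rangle\,dt$ and $\sum_i\int|f^i|^2dt\le|f|^2$. Jensen's inequality in $t$, with weights proportional to $|f^i(t)|$, gives

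$$\log\mathbb Ee^{\langle U_i,f\rangle}\le\frac{K^2}2\Big(\int|f^i|\,dt\Big)^2\le\frac{K^2t_1}2\int|f^i|^2dt .$$

So $U$ is $K\sqrt{t_1}$-sub-Gaussian. By (14),

$$\mathbb Ee^{6\sum_{i\ne l}\langle U_i,U_l\rangle}\le\mathbb Ee^{24\langle U,U'\rangle}\le\mathbb Ee^{288K^2t_1V}\le\mathbb Ee^{3V}.$$

Split $V$ into its diagonal and off-diagonal parts and apply Cauchy-Schwarz. Since $\mathbb Ee^{3V}$ is finite, we may cancel to get

$$\mathbb Ee^{3V}\le\prod_i\mathbb Ee^{6|U_i|^2}.$$

Now $|U_i|^2=\sum_ju_{ji}^2\int_0^{t_j}|b_i|^2dt$ and $\sum_ju_{ji}^2=1$. Hölder's inequality, followed by Jensen's inequality and the martingale property, gives

$$\log\mathbb Ee^{3V}\le\sum_{i,j}u_{ji}^2\,\log\mathbb Ee^{6t_j|b_i(t_j)|^2}. \tag{16}$$

**Step 4: bound for one vector.** Fix $i$ and $t>0$, and write $X=X_i$. Let $e_X(y)=e^{\sqrt t\langle X,y\rangle-t|X|^2/2}$ and $\ell=\mathbb E_Xe_X$. The vector $Y_i(t)/\sqrt t$ has density $\ell$ with respect to $\gamma$. By Bayes' formula, $b_i(t)=b(Y_i(t)/\sqrt t)$, where $b=\mathbb E_X[Xe_X]/\ell$.

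Thus $|b|^2$ is the mean of $\langle X,X'\rangle$ under the probability weights $e_Xe_{X'}/\ell^2$. Also, $\mathbb E_g[e_Xe_{X'}]=e^{t\langle X,X'\rangle}$. Cauchy-Schwarz and Jensen's inequality give

$$\big(\mathbb Ee^{6t|b_i(t)|^2}\big)^2\le\mathbb E_g\big[\ell^2e^{12t|b|^2}\big]\le\mathbb E_g\mathbb E_{X,X'}\big[e_Xe_{X'}e^{12t\langle X,X'\rangle}\big]\le e^{\Lambda(13t)}. \tag{17}$$

**Step 5: Conclusion.** Combine (15), (16) and (17), and use $\sum_iu_{ji}^2=1$. This gives $\log\|\ell_Z\|_2^2\le\frac14\sum_j\Lambda(13t_j)$, which proves the first claim.

Under (2), the bound is at most $676\lambda^2L^2\|A\|_F^2$. The tail estimate follows from Chernoff's inequality with

$$|\lambda|=\min\Big\{\frac u{1352\,L^2\|A\|_F^2},\ \frac1{384\,K^2\|A\|_{\rm op}}\Big\}.\qquad∎$$

**Remark 14 (Both hypotheses are necessary).** Let the $X_i$ be i.i.d. and centered, with finite moments. Suppose that $\log\mathbb Ee^{\lambda Q_A}\le\lambda^2L^2\|A\|_F^2$ for all $n$, all $A$ and all $|\lambda|\le1/(K^2\|A\|_{\rm op})$.

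A matrix with one nonzero off-diagonal entry gives (2). Next, $\langle F_\ell,F_\ell'\rangle$ equals $Q_A$ for a matrix with $\|A\|_F=\|A\|_{\rm op}=1$. So $[F_\ell]\lesssim L\sqrt p+K^2p$, and Lemma 8 gives

$$\|\langle X,v\rangle\|_k^2\lesssim k\,\big(L/\sqrt p+K^2\big)$$

for every unit vector $v$ and every even $p\ge k$. Letting $p\to\infty$ shows that $X$ is $CK$-sub-Gaussian.
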